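# Series-Parallel Orders Determine the Cost of Privately Counting Partially Ordered Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal squared error for differentially private counting of $d$-bit records that obey a partial order. We show that every partial order can be turned, by deleting elements and adding relations, into a series-parallel order that is equally hard up to a universal constant. The proof gives a formula for the optimal error under pure differential privacy and a polynomial-time $K$-norm mechanism attaining it, both up to universal constants. Analogous results hold for the smallest ellipse enclosing the poset ball, which governs Gaussian noise.

## 1 Introduction

The noise needed to release a sum with differential privacy (DP) depends on which records can occur. Joseph, Ribero, and Yu [13] considered binary records constrained by a partial order, such as answers to a survey with follow-up questions. They applied the $K$-norm mechanism whose unit ball is the *poset ball*, the convex hull of the possible records and their negatives, and measured its squared error experimentally. This leaves open what makes one order harder than another.

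As a running example, compare two forms with $d=n^2$ questions. The first has $n$ independent sections, each a sequence of $n$ follow-ups. The second has $n$ stages of $n$ questions, and a stage opens only after every earlier answer is "yes". The two orders have the same largest unions of $j$ chains, and of $j$ antichains, for every $j$. Yet their optimal errors differ by a factor of order $\log^3 d$ (Section 5).

Both forms are *series-parallel*: they are assembled by placing blocks side by side or one above another. General orders, such as software dependencies, can be far more tangled. Can the tangling itself make private counting harder, or is there always a series-parallel reason for the error?

### 1.1 Contributions

We show that there is always a series-parallel reason. Deleting elements and adding relations can only make counting easier. Nevertheless, these operations turn every poset $P$ into a series-parallel one while losing only a constant factor in the optimal error (Theorem 4.12).

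The proof determines that error. Consider metrics on $P$ in which chains are geodesics (Definition 3.1), let $r_k(p)$ be the distance from $p$ to its $2^k$-th nearest element, and put

$$\Phi_\theta(P)=\max_{\text{metrics}}\ \sum_{p\in P}\ \sum_{1\le k\le \log_2 d}\left(\frac{r_k(p)}{2^k}\right)^{\theta}.$$

For $0<\varepsilon\le1$, the optimal error over all $\varepsilon$-DP mechanisms is $\Theta(\Phi_{2/3}(P)^3/\varepsilon^2)$. The smallest trace of an ellipse enclosing the poset ball is $\Theta(\Phi_{1/2}(P)^2)$. Both bounds are attained in time polynomial in $d$, although there may be $2^d$ possible records (Theorem 3.5). The second algorithm solves, up to a constant factor, the ellipse problem posed in [13].

### 1.2 Related Work

The poset ball is optimal among norm balls for entropy and conditional variance [1, 13], but not for squared error. On a chain it adds Laplace noise to each increment and has error $d(d+1)/\varepsilon^2$, while tree and Haar wavelet mechanisms achieve $O(d\log^3d/\varepsilon^2)$ [5, 6, 21].

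For general linear queries, geometric mechanisms come within polylogarithmic factors of optimal [11, 4, 18]. Optimal Gaussian noise solves a semidefinite program with one constraint per record [7, 17], which is exponentially large here. Joseph and Yu [14] solve the ellipse problem for two highly symmetric domains.

Even for a chain, the order of the optimal pure DP squared error was found only recently, by Harrison and Leeman [12]. Bairaktari, Dahl, and Larsen [2] treat maximum error. Our lower bound extends the chain bound to every poset. It uses the four-block statistic of [12] and a randomized tree decoder as in [9, 2]. Those arguments shift the data by a group of records of one size. Our trees mix many noise scales, so we shift by a single record and let the decoder look ahead.

The functional $\Phi$ is modeled on majorizing measures [20], particularly their use for orthogonal series [3]. Our skeletons are analogous to ultrametric subsets of metric spaces, and we use a partition lemma of Mendel and Naor [16] to find them. We also borrow Graham's scheduling argument [10], Stanley's transfer map [19], and the Gaussian mixture method [8].

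## 2 Preliminaries

Throughout, $0<\varepsilon\le1$ and $\theta\in\{1/2,2/3\}$. We often omit the subscript $\theta$. The symbols $\lesssim$ and $\asymp$ hide universal constants. Running times count arithmetic operations.

### 2.1 Differential Privacy

A database is a finite multiset of records. A mechanism $\mathcal M$ is *$\varepsilon$-DP* if adding or removing a record changes the probability of any output event by a factor of at most $e^\varepsilon$. Our statistic is $T(X)=\sum_{x\in X}x$.

**Lemma 2.1** ([11]). *If $\|x\|\le\Delta$ for every record, then adding noise with density proportional to $e^{-\varepsilon\|z\|/\Delta}$ to $T$ is $\varepsilon$-DP. The noise of this $K$-norm mechanism is a uniform point of the unit ball times an independent Gamma variable of shape $d+1$ and scale $\Delta/\varepsilon$.*

**Lemma 2.2** ([15, Theorem 2.2 and Remark 2.3]). *Suppose a convex body has a membership oracle and lies between centered Euclidean balls of radii $r$ and $R$. One can sample from a density within a factor $e^{\pm\gamma}$ of uniform on it in time polynomial in $d$, $R/r$, and $\log(1/\gamma)$.*

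### 2.2 Partially Ordered Data

Let $(P,\preceq)$ be a poset with $d\ge2$ elements. We do not require a root. A *filter* is an upward closed subset $F$, and the records are the indicators $\mathbf 1_F$. Define

$$\mathrm{err}_\varepsilon(P)=\inf_{\varepsilon\text{-DP }\mathcal M}\ \sup_X\ \mathbb E\|\mathcal M(X)-T(X)\|_2^2,$$

$$\mathrm{ell}(P)=\inf\{\operatorname{tr}\Sigma:\ \Sigma\succ0,\ \mathbf 1_F^\top\Sigma^{-1}\mathbf 1_F\le1\text{ for all filters }F\}.$$

The constraint says that the ellipse $\{z:z^\top\Sigma^{-1}z\le1\}$ contains the poset ball. A uniform point of this ellipse has expected squared norm $\operatorname{tr}\Sigma/(d+2)$, so this is the objective proposed in [13].

For bounded $d$, we have $\mathrm{ell}(P)\asymp1$, and Laplace noise and group privacy give $\mathrm{err}_\varepsilon(P)\asymp\varepsilon^{-2}$. Our theorems are then immediate, so we assume that $d$ exceeds a large constant.

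**Definition 2.3.** A poset is *series-parallel* if it is built from single elements by disjoint unions and ordinal sums. A *specialization* of $P$ is a partial order on a subset $S\subseteq P$ that contains all relations of $P$ within $S$.

**Lemma 2.4.** *Specialization increases neither $\mathrm{err}_\varepsilon$ nor $\mathrm{ell}$.*

*Proof.* A filter of the specialization equals the intersection of $S$ with its upward closure in $P$. Replace each record by this closure, use the mechanism or ellipse for $P$, and project onto $S$. ∎

## 3 An Efficient Mechanism

### 3.1 Layouts

We first replace the exponentially many records by a polytope with a short description.

**Definition 3.1.** A *layout* consists of a height function $h:P\to[0,1]$ and a pseudometric $\rho\le1$ on $P$ such that

$$|h(p)-h(q)|\le\rho(p,q)\ \text{ for all }p,q,\qquad \rho(p,q)=h(q)-h(p)\ \text{ if }p\preceq q.$$

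Let $B(p,t)$ be the closed $\rho$-ball. For $1\le k\le\log_2d$, put

$$r_k(p)=\min\{t:|B(p,t)|\ge2^k\},\qquad f_k(p)=r_k(p)/2^k.$$

Then $\Phi_\theta(P)$ is the maximum of $\sum_{p,k}f_k(p)^\theta$ over layouts.

Layouts form a polytope with $O(d^3)$ constraints. Each $r_k$ is 1-Lipschitz, and $|B(p,t)|<2^k$ when $t<r_k(p)$.

Any order-preserving $h:P\to[0,1]$ gives a *line layout* $\rho(p,q)=|h(p)-h(q)|$. We write $\rho_F$ for the line layout of $\mathbf 1_F$. Spacing a linear extension evenly shows that $\Phi(P)\gtrsim d^{1-\theta}\log d$.

### 3.2 Haar Bases

The *Haar vector* of disjoint nonempty sets $A,A'$ is the unit vector

$$\psi=\sqrt{m_\psi}\left(\frac{\mathbf 1_A}{|A|}-\frac{\mathbf 1_{A'}}{|A'|}\right),\qquad m_\psi=\frac{|A||A'|}{|A|+|A'|}.$$

Let $\bar\rho(\psi)$ be the average of $\rho$ on $A\times A'$. We also count $\mathbf 1_P/\sqrt d$ as a Haar vector, with $m_\psi=d$ and $\bar\rho(\psi)=1$. For every filter,

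$$|\langle\psi,\mathbf 1_F\rangle|\le\sqrt{m_\psi}\,\bar\rho_F(\psi),\qquad\langle\psi,\mathbf 1_F\rangle^2\le m_\psi\,\bar\rho_F(\psi).\tag{1}$$

**Lemma 3.2.** *Given a layout, one can compute in polynomial time an orthonormal basis of Haar vectors, with scales $t_\psi\in[d^{-3},O(1)]$, such that $\bar\rho(\psi)\le t_\psi$ and the weights $v_\psi=m_\psi^{1-\theta}t_\psi^\theta$ sum to $O(\Phi(P))$.*

*Proof.* Let $D=1200$ and $t_j=(12D)^jd^{-3}$. Starting from singletons, we build successively coarser partitions $\mathcal P_j$ whose parts have diameter at most $t_j$.

For a part $a\in\mathcal P_j$, let $N(a)$ be the union of the parts at distance at most $t_j$ from $a$. Scan these sets in decreasing order of size, keeping each one that is disjoint from those already kept. Call the kept sets and the remaining parts *pieces*. Each has diameter at most $5t_j$.

If a piece has a strictly larger piece within distance $t_j$, make a largest such piece its parent. This defines a forest. For $p\in a$, the set $N(a)\supseteq B(p,t_j)$ meets a kept set of size at least $|N(a)|$. Hence the piece containing $p$, or its parent, has at least $|B(p,t_j)|$ elements.

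Choose a residue modulo $D$, and cut the parent edges of pieces whose depth has that residue. The components form $\mathcal P_{j+1}$ and have diameter at most $12Dt_j$. Put

$$S_j=\sum_{a\in\mathcal P_j}|a|^{1-\theta}=\sum_p|\mathcal P_j(p)|^{-\theta},$$

where $\mathcal P_j(p)$ is the part containing $p$. Each edge is cut for only one residue, so the best residue gives

$$S_{j+1}\le\sum_p|B(p,t_j)|^{-\theta}+S_j/D.$$

We stop after the first step with $t_j\ge1$, which leaves a single part. Since $(12D)^\theta\le D/2$,

$$\sum_jt_j^\theta S_j\lesssim dt_0^\theta+\sum_p\sum_j\left(\frac{t_j}{|B(p,t_j)|}\right)^\theta.$$

Fix $p$, and consider the terms with $2^{k-1}\le|B(p,t_j)|<2^k$. If $2^k\le d$, they have $t_j<r_k(p)$ and sum to $O(f_k(p)^\theta)$. Otherwise they sum to $O(d^{-\theta})$. The right side is therefore $O(\Phi(P))$.

Assemble each part of $\mathcal P_{j+1}$ by adding its subparts $a\in\mathcal P_j$ one at a time. Each addition gives a Haar vector with $m_\psi\le|a|$, and we set $t_\psi=t_{j+1}$. These $d-1$ vectors and the constant vector, with scale 1, form the required basis. ∎

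### 3.3 Averaging the Bases

Each basis suits one layout. Online learning gives a short list whose average suits all of them.

**Lemma 3.3.** *One can compute in polynomial time bases $H_1,\dots,H_n$ as in Lemma 3.2 and a number $\Gamma\lesssim\Phi(P)$ such that $\sum_{\psi\in H_i}v_\psi\le\Gamma$ for all $i$ and, for every layout,*

$$\frac1n\sum_i\ell_i(\rho)\le2\Gamma,\qquad\text{where }\ell_i(\rho)=\sum_{\psi\in H_i}\frac{v_\psi}{t_\psi}\bar\rho(\psi).$$

*Proof.* Run projected online gradient ascent on the layout polytope. At iterate $\rho_i$, obtain $H_i$ from Lemma 3.2 and use the affine payoff $\ell_i$.

With gradients bounded by $G$ and a domain of diameter $R$, the regret after $n$ rounds is $O(GR\sqrt n)$ [22]. Here $G,R\le d^{O(1)}$, so polynomially many rounds give $\frac1n\sum_i\ell_i(\rho)\le\frac1n\sum_i\ell_i(\rho_i)+1$ for every layout. Take $\Gamma=\max_i\sum_{\psi\in H_i}v_\psi\ge1$, and note that $\ell_i(\rho_i)\le\Gamma$. ∎

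For pure DP, we need to know that averaging the associated norms preserves accuracy. The proof is in Appendix A.

**Lemma 3.4.** *Let $H_1,\dots,H_n$ be orthonormal bases, each with positive weights $v_\psi$ summing to at most $\Gamma$. Define*

$$\|z\|_H=\frac1n\sum_i\sum_{\psi\in H_i}v_\psi^{-1/2}|\langle\psi,z\rangle|.$$

*If $Z$ has density proportional to $e^{-\|z\|_H}$, then $\mathbb E\|Z\|_2^2\le4\Gamma$.*

**Theorem 3.5.** *Algorithm 1 is $\varepsilon$-DP, has error $O(\Phi_{2/3}(P)^3/\varepsilon^2)$, and runs in time polynomial in $d$ and $\log(2/\varepsilon)$. An enclosing ellipse of trace $O(\Phi_{1/2}(P)^2)$ can be computed in time polynomial in $d$.*

> **Algorithm 1: Averaged Haar Mechanism**
>
> 1. **Input:** poset $P$, database $X$, privacy parameter $\varepsilon$.
> 2. Compute $H_1,\dots,H_n$ and $\Gamma$ for $\theta=2/3$ (Lemma 3.3).
> 3. Sample $U$ from the unit ball of $\|\cdot\|_H$, with $\gamma=\varepsilon/4$ (Lemma 2.2).
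> 4. Sample a Gamma variable $G$ of shape $d+1$ and scale $4\Gamma/\varepsilon$.
> 5. Return $T(X)+GU$.

*Proof.* For $\theta=2/3$ we have $\sqrt{m_\psi/v_\psi}=v_\psi/t_\psi$. Thus (1) and Lemma 3.3 give $\|\mathbf 1_F\|_H\le2\Gamma$. With exact sampling, the mechanism would be $\varepsilon/2$-DP with error at most $64\Gamma^3/\varepsilon^2$. Approximate sampling changes the noise density by a factor $e^{\pm\varepsilon/4}$, which gives the claimed privacy and error. The running time is polynomial because $\|\cdot\|_H$ is within a factor $d^{O(1)}$ of the Euclidean norm.

For $\theta=1/2$ we have $m_\psi/v_\psi=v_\psi/t_\psi$. So $M=\frac1n\sum_i\sum_{\psi\in H_i}\psi\psi^\top/v_\psi$ satisfies $\mathbf 1_F^\top M\mathbf 1_F\le2\Gamma$. Convexity of the trace of the inverse gives $\operatorname{tr}M^{-1}\le\Gamma$. Take $\Sigma=2\Gamma M^{-1}$. ∎

## 4 The Mechanism Is Optimal up to a Constant

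### 4.1 Skeletons

Our lower bounds use the following structure.

**Definition 4.1.** A *skeleton* of $P$ is a finite rooted tree whose nodes are labeled by nonempty subsets of $P$. We identify nodes with their labels, which may repeat along a path. We require:

- Each internal node $Q$ is partitioned into possibly empty *layers* $Q^1,\dots,Q^{16}$. If $p\preceq q$ in $Q$, then the layer of $p$ is no later than that of $q$.
- Each layer is partitioned into children of $Q$, with no relations between different children in the same layer.

Put $\eta_Q=16^{-\mathrm{depth}(Q)}$ and $\beta=2^{-18}$. A node is *balanced* if four of its layers each have at least $\beta|Q|$ elements. The *value* of a skeleton is

$$\sum_{Q\text{ balanced}}\eta_Q^\theta|Q|^{1-\theta},$$

and $V_\theta(P)$ is the supremum of these values.

A skeleton defines a series-parallel specialization. Order each leaf by a linear extension, take the disjoint union of the children in each layer, and take the ordinal sum of the layers. The same tree is a skeleton of this specialization.

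The *chain polytope* consists of the vectors $x\ge0$ whose sum on every chain is at most 1. Let $\Lambda(P)$ be the maximum of $\sum_px_p^\theta$ over it. A *16-adic interval* has the form $[a16^{-j},(a+1)16^{-j})\subseteq[0,1)$, with $a$ and $j$ integers.

**Lemma 4.2.** *$V(P)\gtrsim d^{1-\theta}\log d$ and $V(P)\gtrsim\Lambda(P)$.*

*Proof.* Let $j=\lfloor\log_{16}d\rfloor$. The complete 16-ary tree on $16^j$ elements of a linear extension has value $j16^{j(1-\theta)}$. This proves the first bound.

Next fix $x$ in the chain polytope, and ignore elements with $x_p=0$. Let $a_p$ be the largest weight of a chain strictly below $p$. Choose a 16-adic interval $I_p\subseteq[a_p,a_p+x_p)$ with $x_p/32<|I_p|\le x_p/2$. If $p\prec q$, then $I_p$ lies to the left of $I_q$.

Group the elements assigned to each interval into quadruples, discarding at most three per interval. For each $I$, let $Q_I$ consist of the kept elements with $I_p\subsetneq I$. Its layer for the subinterval $J$ has as children $Q_J$, if nonempty, and the quadruples assigned to $J$. Split each quadruple into four singleton layers. This skeleton has value at least $\frac14\sum_{p\text{ kept}}|I_p|^\theta$.

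Any $d$ distinct 16-adic intervals satisfy $\sum|I|^\theta\lesssim d^{1-\theta}$. So the discarded elements contribute $O(d^{1-\theta})$, which is $O(V(P))$. ∎

### 4.2 Skeletons Are Hard to Count

Fix a skeleton. At each balanced node $Q$, fix four large layers $i_1<i_2<i_3<i_4$. Let $y_Q(z)$ be the mean of $z$ on $Q^{i_3}$ minus its mean on $Q^{i_1}$. The corresponding Haar vectors $\psi_Q$ are orthonormal, and

$$\langle\psi_Q,z\rangle=\sqrt{m_Q}\,y_Q(z),\qquad m_Q\ge\beta|Q|/2.\tag{2}$$

A *selection* $\sigma$ at an internal node $Q$ picks a layer, and then a selection at every child in that layer. A leaf has one trivial selection. The nodes reached, including $Q$, are *visited*.

Let $F_\sigma$ be the union, over visited nodes, of all layers later than the picked one. It is a filter of $Q$. We always have $|y_R(\mathbf 1_{F_\sigma})|\le1$, and for balanced $R$ in the subtree of $Q$,

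$$y_R(\mathbf 1_{F_\sigma})=\begin{cases}1&\text{if $\sigma$ picks $i_2$ at $R$,}\\0&\text{if $\sigma$ picks $i_4$ at $R$ or does not visit $R$.}\end{cases}\tag{3}$$

For a selection at the root, we extend $F_\sigma$ to its upward closure in $P$. This changes no coordinate in the skeleton.

**Lemma 4.3.** *$\mathrm{ell}(P)\gtrsim V_{1/2}(P)^2$.*

*Proof.* Pick layers independently and uniformly, so that $Q$ is visited with probability $\eta_Q$. For balanced $Q$, let $\chi_Q$ be $\sqrt{8/\eta_Q}$ or $-\sqrt{8/\eta_Q}$ if $Q$ is visited and picks $i_2$ or $i_4$, respectively. Otherwise let $\chi_Q=0$. These variables are orthonormal.

Put $\xi=\sum_Q\chi_Q\psi_Q$. For any enclosing ellipse, (2), (3), and Cauchy–Schwarz give

$$\frac{\sqrt8}{16}\sum_Q\sqrt{m_Q\eta_Q}=\mathbb E\langle\xi,\mathbf 1_{F_\sigma}\rangle\le\sqrt{\mathbb E\,\xi^\top\Sigma\xi}\le\sqrt{\operatorname{tr}\Sigma}.\qquad∎$$

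For pure DP, we build a decoder that guesses a selection from the error vector. Fix $s>0$, and write

$$g_Q=\eta_Q^{2/3}|Q|^{1/3},\qquad u_Q=\sqrt{g_Q|Q|},\qquad\tau_Q=s(|Q|/\eta_Q)^{1/3}.$$

Then $\eta_Q\tau_Q=sg_Q$ and $\eta_Q\tau_Q^2=s^2u_Q$.

A *candidate* is a balanced node with $\tau_Q\le1$. Working upward from the leaves, declare a candidate $Q$ *active* if every selection at $Q$ satisfies

$$\sum_{R\ne Q\text{ active and visited}}u_R\le u_Q/4.\tag{4}$$

This condition keeps lower nodes from interfering with the decision at $Q$. It costs only a constant factor.

**Lemma 4.4.** *There is a universal $C_0$ such that $\sum_{Q\text{ candidate}}g_Q\le C_0\sum_{Q\text{ active}}g_Q$.*

*Proof.* Let $Q$ be an inactive candidate, and take a selection violating (4). Let $n(Q,R)$ count the balanced nodes on the path from $Q$ to $R$, including $Q$ and excluding $R$.

Any layer of a balanced node holds at most a fraction $\lambda=1-3\beta$ of its elements. Hence the visited balanced nodes with $n(Q,R)=n$ have total size at most $\lambda^n|Q|$. Summing over the nodes $R$ in (4), Cauchy–Schwarz gives

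$$g_Q|Q|\le16\Big(\sum_R\lambda^{n(Q,R)/2}g_R\Big)\Big(\sum_R\lambda^{-n(Q,R)/2}|R|\Big)\lesssim|Q|\sum_R\lambda^{n(Q,R)/2}g_R.$$

Divide by $|Q|$ and sum over $Q$. For each $R$ and $n$, at most one balanced ancestor has $n(Q,R)=n$. ∎

Define

$$W_Q(z)=\sum_R\frac{\eta_R}{\eta_Q}\left(\frac{\tau_R}{256}-\frac{\tau_R^2|y_R(z)|}8\right),$$

where $R$ ranges over active nodes in the subtree of $Q$, including $Q$.

**Lemma 4.5.** *There are distributions $\pi_Q(\cdot\mid z)$ on selections at $Q$, depending only on the coordinates of $z$ in $Q$, such that for every $z$,*

$$\sum_\sigma\pi_Q(\sigma\mid z+\mathbf 1_{F_\sigma})\ge e^{W_Q(z)}.$$

*Proof.* We use induction, with leaves being trivial. The decoder picks a layer and then runs the decoders of its children independently.

Let $W^i$ be the sum of $W_R$ over the children $R$ in layer $i$. Suppose the probability of picking layer $i$ on input $z+\mathbf 1_{F_\sigma}$ is at least $b_i$ whenever $\sigma$ picks $i$. By induction, the left side is then at least $\sum_ib_ie^{W^i(z)}$. If $Q$ is inactive, pick uniformly and apply the AM–GM inequality.

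Suppose $Q$ is active, and drop its subscript. Let $\phi$ clip to $[-1/2,1/2]$, and put

$$\omega=(W^{i_2}-W^{i_4})/2,\qquad t=\tau y+\omega/\tau.$$

Pick $i_2$ with probability $(1+\phi(t-\tau/2))/16$, pick $i_4$ with probability $(1-\phi(t-\tau/2))/16$, and pick each other layer with probability $1/16$.

By (3) and (4), adding $\mathbf 1_{F_\sigma}$ changes only the $W^i$ of the picked layer, and changes it by at most

$$\frac{16}{\eta_Q}\cdot\frac{s^2}8\cdot\frac{u_Q}4=\frac{\tau^2}2.$$

So $\omega/\tau$ changes by at most $\tau/4$. Meanwhile $y$ increases by 1 if $\sigma$ picks $i_2$, and is unchanged if it picks $i_4$. Evaluate all functions at $z$, and let $\phi_\pm=\phi(t\pm\tau/4)$. We may take $b_{i_2}=(1+\phi_+)/16$ and $b_{i_4}=(1-\phi_-)/16$.

Let $Y=(1+\phi_+)e^\omega+(1-\phi_-)e^{-\omega}$. Using $e^a\ge1+a$ and $\omega=\tau t-\tau^2y$,

$$Y\ge2+(\phi_+-\phi_-)+\tau t(\phi_++\phi_-)-\tau^2|y|.$$

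The two middle terms are nonnegative. The first equals $\tau/2$ if $|t|\le1/4$, and the second is at least $\tau/8$ otherwise. Also $Y\ge\cosh\omega\ge1$. With $a=\tau/16-\tau^2|y|/2\le1/16$, we obtain

$$\ln(Y/2)\ge\ln\max(1/2,1+a)\ge\min(a/2,2a)\ge\tau/32-\tau^2|y|.$$

The layers $i_2,i_4$ together contribute two copies of $\frac1{16}(Y/2)e^{(W^{i_2}+W^{i_4})/2}$. By AM–GM, the total is at least

$$\exp\Big(\tfrac1{16}\sum_iW^i+\tfrac18\ln(Y/2)\Big)\ge e^{W_Q(z)}.\qquad∎$$

**Lemma 4.6.** *$\mathrm{err}_\varepsilon(P)\gtrsim V_{2/3}(P)^3/\varepsilon^2$.*

*Proof.* Take a skeleton of value $V\ge V_{2/3}(P)/2$, and set $s=2048C_0\varepsilon/V$.

A balanced node that is not a candidate has $g_Q\le s^2|Q|$. Each element lies in $O(\log d)$ balanced nodes, so these nodes contribute $O(d\log d/V^2)$. By Lemma 4.2, this is at most $V/2$ for large $d$. Lemma 4.4 now gives

$$g:=\sum_{Q\text{ active}}g_Q\ge V/(2C_0),\qquad sg/256\ge4\varepsilon.$$

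Let $\mathcal M$ be $\varepsilon$-DP with finite error. As in the reduction of [4], we average over a nearly translation-invariant prior. Draw $X$ by giving each filter an independent geometric multiplicity with ratio $e^{-\varepsilon}$. Let $Z=T(X)-\mathcal M(X)$.

Adding a record changes the prior probability by a factor $e^{-\varepsilon}$, and the output distribution by a factor of at most $e^\varepsilon$. Hence, for every filter $F$ and measurable $\varphi\ge0$,

$$\mathbb E\varphi(Z+\mathbf 1_F)\le e^{2\varepsilon}\,\mathbb E\varphi(Z).$$

Apply this to $\varphi=\pi_{\rm root}(\sigma\mid\cdot)$ and $F=F_\sigma$, and sum over $\sigma$. Lemma 4.5 and Jensen's inequality give $\mathbb EW_{\rm root}(Z)\le2\varepsilon$.

On the other hand, (2) and orthonormality give

$$W_{\rm root}(z)=\frac{sg}{256}-\frac{s^2}8\sum_{Q\text{ active}}u_Q|y_Q(z)|\ge\frac{sg}{256}-O(s^2\sqrt g)\,\|z\|_2.$$

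Thus $\mathbb E\|Z\|_2\gtrsim\sqrt g/s\gtrsim V^{3/2}/\varepsilon$. ∎

### 4.3 From Layouts to Skeletons

It remains to prove $\Phi(P)\lesssim V(P)$. The difficulty is that separating a layout into unrelated blocks requires deleting boundary elements at many scales. We show that most of $\Phi$ comes from scales where this is cheap. The first lemma lets us discard a few scales per element. Its proof is in Appendix B.

**Lemma 4.7.** *Every layout satisfies*

1. *$\sum_pf_k(p)^\theta\le6\Lambda(P)$ for each $k$;*
2. *$\sum_p\max_kk^{1/6}f_k(p)^\theta\le300\,\Phi(P)$.*

Now fix a layout with heights below 1, and consider pairs $(p,k)$ with $r_k(p)>0$. The *class* of $(p,k)$ is the pair of powers of two $(L,\alpha)$ with $L\le k<2L$ and $\alpha\le f_k(p)<2\alpha$. Let $I_k(p)$ be the 16-adic interval containing $h(p)$ whose length $\eta$ satisfies $r_k(p)/64<\eta\le r_k(p)/4$. Then

$$2\eta/\alpha<2^k<64\eta/\alpha.\tag{5}$$

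**Definition 4.8.** The pair $(p,k)$ is *flat* if:

- **(F1)** $|B(p,2L^3\eta)|\le4^L$.
- **(F2)** At most $128\eta/\alpha$ elements of $B(p,L^3\eta)$ have height in $I_k(p)$.
- **(F3)** At least four of the sixteen subintervals of $I_k(p)$ each contain the heights of at least $2^{-10}\eta/\alpha$ elements of $B(p,2\eta)$.

Near a flat pair, the layout resembles an isolated column. The next lemma, also proved in Appendix B, says that few elements have many other scales.

**Lemma 4.9.** *There are numbers $N_L=O(\log^2(2L))$ with the following property. Let $E_{L,\alpha}$ be the set of elements with at least $N_L$ non-flat pairs of class $(L,\alpha)$. Then every chain $C$ satisfies*

$$\sum_\alpha\alpha\,|C\cap E_{L,\alpha}|\le L^{-6}.$$

We separate the columns using random partitions.

**Lemma 4.10** ([16, Lemma 3.1]). *For a finite metric space and $0<t\le\Delta/8$, there is a random partition into sets of diameter at most $\Delta$ that splits each ball $B(x,t)$ with probability at most*

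$$\frac{16t}\Delta\ln\frac{|B(x,\Delta)|}{|B(x,\Delta/8)|}.$$

The lemma also holds for pseudometrics, by replacing zero distances with a sufficiently small positive number.

**Lemma 4.11.** *$\Phi(P)\lesssim V(P)$.*

*Proof.* Scale an optimal layout by $1/2$, so that its heights are below 1 and $\sum_{p,k}f_k(p)^\theta\ge\Phi(P)/2$. Let $L_0$ be a large constant power of two. We discard three kinds of pairs.

- Pairs with $k<L_0$ contribute $O(\Lambda(P))$, by Lemma 4.7(1).
- Consider pairs of class $(L,\alpha)$ with $p\in E_{L,\alpha}$. For fixed $L$, the vector $x_p=L^6\sum_{\alpha:p\in E_{L,\alpha}}\alpha$ lies in the chain polytope by Lemma 4.9. These pairs contribute at most $L\sum_p(2x_p/L^6)^\theta\le2\Lambda(P)/L^2$. The sum over $L$ is $O(\Lambda(P))$.
- For fixed $p$ and $L\ge L_0$, the remaining non-flat pairs contribute $O(N_L\max_{L\le k<2L}f_k(p)^\theta)$, by a geometric sum over $\alpha$. By Lemma 4.7(2), their total is $O(\Phi(P)\sum_{L\ge L_0}N_LL^{-1/6})$. Since $L$ ranges over powers of two, this is at most $\Phi(P)/4$ for large $L_0$.

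By Lemma 4.2, it suffices to bound the contribution of the flat pairs with $k\ge L_0$.

Fix a depth $J$ such that $16^{-J}$ is smaller than every $|I_k(p)|$. For each $L\ge L_0$ and each $\eta=16^{-j}$ with $0\le j\le J$, draw a partition from Lemma 4.10 with $\Delta=L^3\eta$ and $t=2\eta$. Delete $x$ if one of these partitions splits $B(x,2\eta)$ while $|B(x,L^3\eta)|\le4^L$. The logarithms telescope over $j$, so $x$ is deleted with probability at most

$$\sum_{L\ge L_0}32L^{-3}\ln4^L\le1/20.$$

Build a tree on the survivors. For each 16-adic interval of length $\eta=16^{-j}$ with $j\le J$, take the survivors with height in it, and join two of them if their distance is at most $2\eta$. The connected components are the nodes of depth $j$, and the sixteen subintervals define their layers. This is a skeleton, because comparable elements in one interval are joined.

Fix a flat pair $(p,k)$ with $k\ge L_0$. By Markov's inequality, with probability at least $1-\frac1{20}-\frac4{10}>\frac12$, the element $p$ survives, as does at least half of each of the four sets in (F3). On this event, let $Q$ be the node containing $p$ with interval $I_k(p)$.

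Let $Y$ be the part containing $p$ in the partition for $(L,\eta)$. By (F1), every $x\in Y$ has $|B(x,L^3\eta)|\le4^L$. So every surviving $x\in Y$ has $B(x,2\eta)\subseteq Y$. It follows that $Q\subseteq Y\subseteq B(p,L^3\eta)$, and (F2) gives $|Q|\le128\eta/\alpha$.

The survivors from (F3) are joined to $p$, so four layers of $Q$ each have at least $2^{-11}\eta/\alpha\ge\beta|Q|$ elements. Thus $Q$ is balanced and $(\eta_Q/|Q|)^\theta\gtrsim f_k(p)^\theta$. By (5), $|Q|\asymp2^k$, so each pair $(p,Q)$ arises from $O(1)$ values of $k$.

The skeleton's value equals $\sum_{Q\text{ balanced}}\sum_{p\in Q}(\eta_Q/|Q|)^\theta$. Its expectation is therefore at least a constant times the contribution of these flat pairs. ∎

**Theorem 4.12.** *For every poset $P$ with at least two elements and every $0<\varepsilon\le1$,*

$$\mathrm{err}_\varepsilon(P)\asymp\frac{\Phi_{2/3}(P)^3}{\varepsilon^2}\asymp\max_{P'}\mathrm{err}_\varepsilon(P'),\qquad\mathrm{ell}(P)\asymp\Phi_{1/2}(P)^2\asymp\max_{P'}\mathrm{ell}(P'),$$

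*where $P'$ ranges over the series-parallel specializations of $P$. In particular, both algorithms of Theorem 3.5 are optimal up to universal constants.*

*Proof.* Let $P'$ be the specialization defined by a skeleton of value at least $V_{2/3}(P)/2$. Lemma 2.4, Lemma 4.6 applied to $P'$, Lemma 4.11, and Theorem 3.5 give

$$\mathrm{err}_\varepsilon(P)\ge\mathrm{err}_\varepsilon(P')\gtrsim\frac{V_{2/3}(P)^3}{\varepsilon^2}\gtrsim\frac{\Phi_{2/3}(P)^3}{\varepsilon^2}\gtrsim\mathrm{err}_\varepsilon(P).$$

For ellipses, use $\theta=1/2$ and Lemma 4.3. ∎

## 5 Examples

We evaluate the formula on the two forms from the introduction, allowing $d=wn$ with $w,n\ge2$. Entries are tight up to universal constants.

| Poset | $\varepsilon^2\,\mathrm{err}_\varepsilon$ | $\mathrm{ell}$ |
|---|---|---|
| Disjoint union of $w$ chains of length $n$ | $dw^2\log^3n$ | $dw\log^2n$ |
| Ordinal sum of $n$ antichains of size $w$ | $d(w^2+\log^3d)$ | $d(w+\log^2d)$ |

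**Independent sections.** Space each chain evenly, and put different chains at distance 1. This gives $\Phi\gtrsim dn^{-\theta}\log n$. Conversely, $\Lambda=dn^{-\theta}$. Use Lemma 4.7(1) when $2^k\le n$, and $f_k\le2^{-k}$ otherwise.

**Successive stages.** Put antichain $i$ at height $i/n$, with $\rho(p,q)=\max(|h(p)-h(q)|,1/n)$ for $p\ne q$. Together with a line layout, this gives $\Phi\gtrsim d^{1-\theta}(w^\theta+\log d)$.

Conversely, in any layout let $a_i$ be the largest height in antichain $i$. Set $a_i=-1$ for $i<1$ and $a_i=2$ for $i>n$. With $u=\lfloor2^k/w\rfloor$, an element of antichain $i$ has $r_k\le2(a_{i+u+1}-a_{i-u-1})$. Summing gives $\sum_pf_k(p)\lesssim1+w2^{-k}$, and Hölder's inequality gives the matching bound.

## 6 Discussion

Up to a constant, series-parallel orders account for all of the squared error in counting partially ordered data. Our constants are very large and we have not optimized the running time, so Algorithm 1 is not yet practical. The ellipse we compute is only approximately smallest.

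The pure DP lower bound allows databases of arbitrary size, and smaller error may be possible when the size is bounded. Our argument also weights all coordinates equally. We do not know whether series-parallel specializations suffice for weighted error or for maximum error.

## References

1. J. Awan and A. Slavković. Structure and sensitivity in differential privacy: comparing K-norm mechanisms. *JASA*, 2021.
2. K. Bairaktari, M. E. Dahl, and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.
3. W. Bednorz. The complete characterization of a.s. convergence of orthogonal series. *Annals of Probability*, 2013.
4. A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.
5. T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.
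6. C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
7. A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.
8. A. Eskenazis, P. Nayar, and T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. *Annals of Probability*, 2018.
9. B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and K. Wu. On differentially private counting on trees. *ICALP*, 2023.
10. R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 1966.
11. M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
12. C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.
13. M. Joseph, M. Ribero, and A. Yu. Privately counting partially ordered data. arXiv:2410.06881, 2024.
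14. M. Joseph and A. Yu. Some constructions of private, efficient, and optimal K-norm and elliptic Gaussian noise. *COLT*, 2024.
15. O. Mangoubi and N. K. Vishnoi. Sampling from log-concave distributions with infinity-distance guarantees. *NeurIPS*, 2022.
16. M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *JEMS*, 2007.
17. A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850, 2023.
18. A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.
19. R. Stanley. Two poset polytopes. *Discrete & Computational Geometry*, 1986.
20. M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 1987.
21. X. Xiao, G. Wang, and J. Gehrke. Differential privacy via wavelet transforms. *ICDE*, 2010.
22. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

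## A Mechanism Proofs

*Proof of Lemma 3.4.* Write $\|z\|_H=\sum_e|\langle a_e,z\rangle|$, where the $a_e$ are the vectors $\psi/(n\sqrt{v_\psi})$. Let $\zeta_e$ be independent positive $1/2$-stable variables with $\mathbb Ee^{-u\zeta_e}=e^{-\sqrt{2u}}$. Then $e^{-|x|}=\mathbb Ee^{-\zeta_ex^2/2}$. Hence $Z$ is a mixture of Gaussians $N(0,\Sigma)$, where

$$\Sigma=\Big(\sum_e\zeta_ea_ea_e^\top\Big)^{-1}$$

and the law of $\zeta$ is reweighted by $\sqrt{\det\Sigma}$. Write $\tilde{\mathbb E}$ for expectation under the reweighted law.

For measurable $\varphi\ge0$,

$$\mathbb E[\zeta_e\varphi(\zeta_e)]=\int_0^\infty\mathbb E\varphi(\zeta_e+t)\,\frac{dt}{\sqrt{2\pi t}},$$

because both sides agree on every $\varphi(x)=e^{-ux}$. Put $R_e=a_e^\top\Sigma a_e$. Increasing $\zeta_e$ by $t$ divides both $\det\Sigma$ and $\Sigma a_e$ by $1+tR_e$. Since $\operatorname{tr}\Sigma=\sum_e\zeta_e\|\Sigma a_e\|_2^2$, we get

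$$\tilde{\mathbb E}\operatorname{tr}\Sigma=\tilde{\mathbb E}\sum_e\|\Sigma a_e\|_2^2\int_0^\infty\frac{(1+tR_e)^{-5/2}}{\sqrt{2\pi t}}\,dt=c\,\tilde{\mathbb E}\sum_e\frac{\|\Sigma a_e\|_2^2}{\sqrt{R_e}},$$

where $c=4/(3\sqrt{2\pi})$.

For unit $\psi$ we have $\|\Sigma\psi\|_2\ge\psi^\top\Sigma\psi$. Hölder's inequality within each basis then gives

$$\sum_e\frac{\|\Sigma a_e\|_2^2}{\sqrt{R_e}}\ge\frac1n\sum_i\sum_{\psi\in H_i}\frac{(\psi^\top\Sigma\psi)^{3/2}}{\sqrt{v_\psi}}\ge\frac{(\operatorname{tr}\Sigma)^{3/2}}{\sqrt\Gamma}.$$

The quantity $\mathbb E\|Z\|_2^2=\tilde{\mathbb E}\operatorname{tr}\Sigma$ is finite. By Jensen's inequality, it is at most $\Gamma/c^2=9\pi\Gamma/8<4\Gamma$. ∎

## B Skeleton Proofs

*Proof of Lemma 4.7.* Fix $k$, and treat each $p$ as a job of length $f_k(p)$. Distinct jobs *conflict* if $\rho(p,q)\le\frac14\min(r_k(p),r_k(q))$. Start a job whenever all its predecessors have finished and no conflicting job is running, breaking ties one job at a time. Let $h_k(p)$ be its start time.

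We claim that the schedule ends by time 6. Begin with the last job to finish, and repeatedly pass to the last-finishing predecessor. This produces a chain $C$. At every time before the end, some $c\in C$ or a job conflicting with it is running. So it suffices to bound the total length of the jobs in $\bigcup_{c\in C}B(c,r_k(c)/4)$. Balls with $r_k(c)=0$ contribute nothing.

Scan the other elements of $C$ by decreasing $r_k$. Keep $c$ if $\rho(c,c')>r_k(c')/2$ for every previously kept $c'$. The balls $B(c,\frac34r_k(c))$ around kept elements cover the relevant jobs. Each has fewer than $2^k$ jobs, of length at most $2f_k(c)$ each, so it contributes at most $2r_k(c)$. The intervals $[h(c),h(c)+r_k(c)/2]$ of kept elements are disjoint and lie in $[0,3/2]$. Thus $\sum_{c\text{ kept}} r_k(c)\le3$, proving the claim.

Jobs on a chain do not overlap, so $f_k/6$ lies in the chain polytope. This proves part 1.

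For part 2, each $h_k/6$ gives a line layout, and $\sum_kk^{-5/4}<5$. By convexity,

$$\rho'(p,q)=\tfrac12\rho(p,q)+\tfrac1{60}\sum_kk^{-5/4}|h_k(p)-h_k(q)|$$

is a layout, with the corresponding combination of heights.

Fix $p$ and $k$ with $r_k(p)>0$. The jobs in $B(p,r_k(p)/10)$ conflict pairwise and have length at least $0.9f_k(p)$. Their start times are separated by at least that amount.

For $1\le j\le k$, consider the $\rho'$-ball around $p$ of radius $k^{-5/4}2^jf_k(p)/300$. It lies in $B(p,r_k(p)/10)$, and its start times are within $2^jf_k(p)/5$ of $h_k(p)$. So it has at most $1+\frac49 2^j<2^j$ elements. In the layout $\rho'$, therefore, $f'_j(p)\ge k^{-5/4}f_k(p)/300$. Since $1-5\theta/4\ge1/6$,

$$\sum_jf'_j(p)^\theta\ge k^{1/6}f_k(p)^\theta/300.$$

Maximize over $k$ and sum over $p$. ∎

*Proof of Lemma 4.9.* We use a stopping-time argument of John–Nirenberg type. Set

$$\ell=3\log_2L+16,\qquad m=7\log_2L+9,\qquad N_L=\ell(2m+1).$$

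If $(p,k)$ and $(p,k')$ have the same class and $k'\le k-\ell$, then (5) gives

$$r_{k'}(p)\le|I_k(p)|/(2^9L^3).\tag{6}$$

In particular $(p,k')$ satisfies (F1), because the ball in that condition has radius below $r_k(p)$.

Each $p\in C\cap E_{L,\alpha}$ has $2m+1$ non-flat indices of class $(L,\alpha)$ spaced at least $\ell$ apart. All but the largest satisfy (F1). So we can choose $k_1(p)>\dots>k_m(p)$ among them that all violate (F2), or all violate (F3).

Fix $\alpha$ and one of these two types, and let $E$ be the corresponding set of elements. Put $U_i=\bigcup_{p\in E}I_{k_i(p)}(p)$, so that $U_{i+1}\subseteq U_i$. We claim that their lengths satisfy

$$|U_{i+1}|\le|U_i|/2.\tag{7}$$

Let $I=I_k(p_0)$ be maximal among the intervals defining $U_i$, and let $\eta=|I|$. Suppose an interval $I'=I_{k'}(p)$ defining $U_{i+1}$ meets $I$. By maximality, $I'\subseteq I_{k_i(p)}(p)\subseteq I$. Since $p$ and $p_0$ are comparable, $\rho(p,p_0)<\eta$. By (6),

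$$r_{k'}(p)\le\eta/2^9,\qquad B(p,L^3r_{k'}(p))\subseteq B(p_0,2\eta).$$

It suffices to show that $|U_{i+1}\cap I|\le\eta/2$.

*Type (F2).* Each such $I'$ contains the heights of more than $128|I'|/\alpha$ elements of $B(p_0,2\eta)$. This ball has fewer than $2^k<64\eta/\alpha$ elements. Summing over the maximal intervals $I'$, which are disjoint, proves the bound.

*Type (F3).* Suppose the bound fails. Then $U_{i+1}$ covers at least a quarter of each of at least six of the sixteen subintervals of $I$. Let $J$ be one of them.

Enlarge each $I'$ to $I^*=[h(p)-r_{k'}(p),h(p)+r_{k'}(p)]$. This interval has length at most $|J|/16$. It contains the heights of at least $2^{k'}>|I^*|/(4\alpha)$ elements of $B(p_0,2\eta)$.

The enlarged intervals contained in $J$ cover length at least $|J|/4-2|J|/16=|J|/8$. Choose a subfamily with the same union that covers no point more than twice. It shows that $J$ contains the heights of at least $|J|/(64\alpha)=2^{-10}\eta/\alpha$ elements of $B(p_0,2\eta)$. Hence $(p_0,k)$ satisfies (F3), a contradiction. This proves (7).

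A maximal interval $I=I_k(p_0)$ defining $U_m$ contains the heights of at most $64|I|/\alpha$ elements of $C$, since they all lie in $B(p_0,|I|)$. Thus

$$\alpha|E|\le64|U_m|\le2^{7-m}|U_1|.$$

It remains to sum over $\alpha$. Suppose $p,p'\in C$, the intervals $I_k(p)$ and $I_k(p')$ meet, and $r_k(p)\ge r_k(p')$. Then $\rho(p,p')\le r_k(p)/4$, so $r_k(p')\ge\frac34r_k(p)$. Each point of $[0,1)$ is therefore covered by intervals with index $k$ for at most two values of $\alpha$. There are $L$ choices of $k$, so $\sum_\alpha|U_1|\le2L$ for each type. Adding the two types gives

$$\sum_\alpha\alpha\,|C\cap E_{L,\alpha}|\le2^{9-m}L=L^{-6}.\qquad∎$$
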